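# A logarithmic approximation for the Close-Enough Arc Routing Problem on planar directed networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Close-Enough Arc Routing Problem, or Generalized Directed Rural Postman Problem, a vehicle must drive within reading range of each of $L$ customers. The best approximation ratio known in general is $O(\log^2 L)$. We study the meter-reading case in which the directed network is drawn in the plane without crossings and the ranges are disks. Costs, radii and overlaps are arbitrary. We introduce a family of valid inequalities and derive from it a randomized algorithm with expected polynomial running time. At an expected cost within a constant factor of the optimum, it services each customer with any fixed probability below one. It services all customers within an expected factor $O(\log\mu)$, where $\mu=2+\min\{L,\beta\}$ and $\beta$ bounds the cost of returning to the start of an arc relative to the cost of the arc. The integrality gap of the new relaxation is $O(\log \mu)$ and can be $\Omega(\log\mu/\log\log\mu)$. No ratio below 2 is possible unless $P=NP$. Both lower bounds hold for disjoint disks of equal radius.

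**Keywords**: Close-Enough Arc Routing Problem, Generalized Rural Postman Problem, planar digraphs, approximation algorithms, integrality gap.

## 1 Introduction

Consider a strongly connected digraph $G=(V,A)$ with nonnegative arc costs, a depot, and nonempty arc sets $H_1,\dots,H_L$, one for each customer. The Generalized Directed Rural Postman Problem (GDRPP) asks for a cheapest closed walk through the depot that uses an arc of every $H_m$. We write OPT for its cost.

The problem is due to Drexl [10]. Its main application, described by Shuttleworth et al. [23], is the remote reading of meters. There $G$ is a street network and $H_m$ consists of the streets that meet a disk centered at meter $m$. Exact algorithms were developed by Drexl, by Hà et al. [15], and by Ávila, Corberán, Plana and Sanchis [1]. The last of these uses connectivity, parity and K-C inequalities and obtains very small gaps on instances defined by disks. Those inequalities treat the $H_m$ as arbitrary sets. It is natural to ask what can be guaranteed once the geometry of the application is used.

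For arbitrary sets the approximability is essentially known. Subdividing arcs turns the GDRPP into the Group Asymmetric TSP, for which Belgi and Nutov [3], building on Hajiaghayi and Yun [16], obtain the ratio $O(\log^2L)$. Halperin and Krauthgamer [17] exclude $O(\log^{2-\epsilon}L)$, even on trees, unless $NP$ has quasi-polynomial Las Vegas algorithms. So planarity alone does not help. Under the same assumption, one cannot in general service half of the customers at cost $O(\mathrm{OPT})$.

Stronger results are known in undirected geometric settings. Dumitrescu and Tóth [11] give a constant ratio for visiting disks with a vehicle that moves freely in the plane. For undirected planar graphs whose groups lie on distinct faces, Demaine et al. [9] give a nearly logarithmic ratio and Bateni et al. [2] an approximation scheme. For planar digraphs, Chekuri et al. [7] give polylogarithmic ratios for reaching groups by an arborescence. We know of no earlier ratio below $O(\log^2L)$ for closed walks in planar digraphs with disk ranges.

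We remove a full logarithmic factor in this case. Half of the customers can be serviced, in expectation, at cost $O(\mathrm{OPT})$, and all of them at cost $O(\log L)\,\mathrm{OPT}$. The ratio improves further if one-way streets force only moderate detours. The algorithm rounds a new linear relaxation, whose worst-case gap we determine up to a doubly logarithmic factor. The same examples show that the relaxation of [1] has an unbounded gap for disjoint equal disks.

The new inequalities come from the following observation. A tour divides the plane into faces, and it is feasible exactly when no face contains an unserviced customer. If this is required of just one prescribed face, the problem can be approximated within a constant factor (Section 3). Section 4 combines solutions for different faces into one tour, and Section 5 gives the lower bounds.

## 2 Problem formulation

Costs $c_a$ are nonnegative integers, and parallel arcs are allowed. A *route* is a closed directed walk through the depot with at least one arc. We identify it with its vector $T\in\mathbb Z_+^A$ of traversal counts. Thus routes are the nonnegative integer circulations whose support is connected and contains the depot. A route *services* customer $m$ if it uses an arc of $H_m$.

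Let $\beta$ be the least number $\ge1$ such that, for every arc $(i,j)$, some path from $j$ to $i$ costs at most $\beta c_{ij}$. If there is no such number, let $\beta=\infty$. Put $\mu=2+\min\{L,\beta\}$.

### 2.1 Planar instances

In a *disk instance*, the arcs are polygonal lines in the plane that meet only at common ends, and $H_m$ is the set of arcs meeting the closed disk with center $z_m$ and radius $r_m$. All data are rational. Costs need not be related to lengths.

We work with a wider class. In a *planar instance* we are given a connected plane graph $M$ that contains a subdivision of $G$ and has positive rational edge lengths. Customer $m$ is located at a vertex $z_m$ of $M$ and has a radius $r_m$. The set $H_m$ consists of the arcs of $G$ that contain a vertex at distance at most $r_m$ from $z_m$ in $M$.

Every disk instance can be converted into a planar instance in polynomial time. Overlay the drawing of $G$ with the segments from each $z_m$ to a nearest point of each arc, and make every endpoint, bend and intersection a vertex. With Euclidean edge lengths, the distance from $z_m$ to an arc is the same in this graph as in the plane. Squared distances are rational, so there is an $\eta>0$ of polynomial encoding length such that every arc outside $H_m$ is farther than $(1+\eta)r_m$ from $z_m$. Round the lengths up to rationals within a factor $1+\eta$, and multiply the radii by $1+\eta$.

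By subdividing edges and adding edges longer than every radius, we may assume that $M$ is a simple triangulation. The *range* $Z_m$ is the union of shortest paths from $z_m$ to all vertices within distance $r_m$. It is connected, and a route services $m$ if and only if its drawing meets $Z_m$.

We regard all drawings as lying on the sphere. The *faces* of a nonnegative circulation are the components of the complement of its support. Each face of a route is an open disk bounded by a closed walk, which may pass arcs in either direction.

For a function $q$ on the faces of $G$, put
$$(\nabla q)_a=q(\text{face on the left of }a)-q(\text{face on the right of }a).$$
The circulations, with entries of any sign, are exactly the vectors $\nabla q$ (see [18]). We call $q$ a *potential*. It is unique up to an additive constant, and it can be taken integer if the circulation is integer. It is constant on the faces of $G$ that lie in one face of the circulation.

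### 2.2 Guard inequalities

For a face $o$ of $G$ and a route $T$, let $U(T,o)$ be the face of $T$ that contains $o$. We say that $T$ *guards* $o$ if it services every customer with $z_m\in U(T,o)$. For $w\in\mathbb R_+^A$, let
$$g_o(w)=\min\{w\cdot T: T \text{ guards } o\}.$$
A GDRPP solution guards every face, so it satisfies the *guard inequalities*
$$w\cdot x\ \ge\ g_o(w),\qquad \text{for all faces } o \text{ and all } w\in\mathbb R_+^A. \tag{1}$$
Let LB be the minimum cost of a nonnegative circulation satisfying (1). Then $\mathrm{LB}\le\mathrm{OPT}$.

**Theorem 1** *For planar instances, and in particular for disk instances, there are randomized algorithms with expected polynomial running time that compute:*

**(a)** *for a given integer $t\ge1$ (in unary), a route of expected cost $O(t)\,\mathrm{OPT}$ that services each customer with probability at least $1-2^{-t}$;*

**(b)** *a route that services all customers and has expected cost $O(\log\mu)\,\mathrm{OPT}$.*

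*Moreover, $\mathrm{OPT}\le O(\log\mu)\,\mathrm{LB}$ on these instances. All implied constants are absolute.*

The proof occupies Sections 3 and 4.

## 3 Guarding one face

**Theorem 2** *Given a planar instance, a face $o$ and a rational $w\ge0$, one can find in deterministic polynomial time a route $T$ that guards $o$ and satisfies $w\cdot T\le 340\,g_o(w)$.*

We will build the boundary of $U(T,o)$ by dynamic programming. Its arcs point in both directions, so further paths are needed to make it into a circulation. The main step is to show that these paths can be chosen so that only polynomially many imbalances occur along the boundary.

### 3.1 Scaling and portals

Throughout Section 3, replace $G$ by its subdivision in $M$, putting the weight of each arc on one of its pieces. Routes and faces are unaffected. Let $n$ be the number of edges of $M$, and let $T^*$ attain $g_o(w)$.

We try every value $\omega$ for the largest weight of an arc of $T^*$ and keep the best result. For the correct value, $T^*$ lies in the strong component $G'=(V',A')$ of the depot in the subgraph of arcs of weight at most $\omega$. On $A'$ define $w'_a=1+\lfloor nw_a/\omega\rfloor$, or $w'_a=1$ if $\omega=0$. These weights lie between $1$ and $n+1$.

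Let $W$ be the total $w'$-weight of the support of $T^*$. If $\omega>0$, then $w\le(\omega/n)w'$ on $A'$ and $W\le 2n\,g_o(w)/\omega$. If $\omega=0$, every route in $G'$ has $w$-weight zero. It therefore suffices to find a guarding route in $G'$ of $w'$-weight at most $170W$. In the rest of this section, weight means $w'$.

Let $d$ be the shortest-path distance in $G'$, and let $\rho(u,v)=d(u,v)+d(v,u)$. This is a metric on $V'$. Write $n(v,r)$ for the number of vertices in the closed $\rho$-ball of radius $r$ around $v$, and put $J=\lceil\log_2(2n(n+1))\rceil$.

For each *scale* $j=0,\dots,J$, scan the balls of radius $2^{j+1}$ in nonincreasing order of cardinality, selecting a ball if it is disjoint from those already selected. The ball around any vertex $u$ meets a selected ball that is at least as large. Fix one, and call its center the *portal* $p_j(u)$. Then
$$\rho(u,p_j(u))\le 2^{j+2}. \tag{2}$$
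Let $P_j(v)=\{p_j(u):\rho(u,v)\le2^j\}$.

Denote by $e_p$ the unit vector of vertex $p$. Let $\mathcal B\subset\mathbb Z^{V'}$ consist of all vectors obtained as follows: choose $v\in V'$, take for each scale $j$ at most two terms $\pm e_p$ with $p\in P_j(v)$, and add all these terms.

**Lemma 3** *The family $\mathcal B$ has polynomial size and can be listed in polynomial time.*

**Proof:** The selected balls centered in $P_j(v)$ are disjoint. Each has at least $n(v,2^j)$ vertices and lies within distance $2^j+2^{j+2}+2^{j+1}<2^{j+3}$ of $v$. Hence
$$\prod_{j=0}^J|P_j(v)|\ \le\ \prod_{j=0}^J\frac{n(v,2^{j+3})}{n(v,2^j)}\ \le\ n^3 .$$
For each $v$, the number of choices is at most $\prod_j(1+2|P_j(v)|)^2\le 9^{J+1}n^6$. ♦

Telescoping ratios of ball sizes is familiar from [12]. Hajiaghayi and Yun [16] use it in a related way, to describe the break points of a tour with few bits.

### 3.2 Balancing the boundary

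Put $U=U(T^*,o)$. Let $v_0,a_1,v_1,\dots,a_k,v_k=v_0$ be its boundary walk, traversed with $U$ on the right. The arcs $a_i$ are distinct, because the potential of $T^*$ differs on the two sides of each.

**Lemma 4** *The indices $1,\dots,k$ can be partitioned into classes, and each class $I$ given a simple directed cycle $C_I$ in the support of $T^*$ and a sign $\varepsilon_I$, so that:*

1. *if $C_I$ is traversed forwards when $\varepsilon_I=1$ and backwards when $\varepsilon_I=-1$, it passes the arcs $a_i$, $i\in I$, in the same direction and cyclic order as the boundary walk;*
2. *there are no $i_1<i_2<i_3<i_4$ with $i_1,i_3$ in one class and $i_2,i_4$ in another;*
3. *every arc lies on at most two of the cycles.*

**Proof:** Let $q$ be the potential of $T^*$ that vanishes on $U$. In the dual graph $G^*$, consider the components of the subgraph induced by $\{q>0\}$ and those of the subgraph induced by $\{q<0\}$. As the walk passes $a_i$, the face of $G$ on its left belongs to exactly one such component $X$. We group the indices according to $X$, and give each class the sign of $q$ on $X$.

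The faces of $G$ inside $U$ are connected in $G^*$ and do not belong to $X$. Let $Y$ be the component of $G^*-X$ containing them. Both $Y$ and its complement are connected in $G^*$, so the arcs between them form a simple cycle $C_I$. It contains every $a_i$ with $i\in I$.

Each arc of $C_I$ has a face of $X$ on one side and a face of $Y$ on the other. If $q>0$ on $X$, the latter face has $q\le0$. The arc is then used by $T^*$ and has $X$ on its left. If $q<0$ on $X$, the arc is likewise used and has $X$ on its right. In both cases $C_I$ is a directed cycle. Property 3 holds because an arc has two sides.

Join a point of $U$ to the midpoints of all the $a_i$ by curves in $U$ that are disjoint except at that point. Their cyclic order is that of the boundary walk. The curves with $i\in I$ lie on one side of $C_I$, so their order is also the order along $C_I$ when $Y$ is kept on the right. This proves property 1.

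Suppose property 2 fails. The curves to $a_{i_1}$ and $a_{i_3}$, together with a dual path through their component $X$, form a simple closed curve separating the midpoints of $a_{i_2}$ and $a_{i_4}$. But those midpoints are joined through another component, which avoids both $X$ and $U$. This is a contradiction. ♦

For $\varphi\in\mathbb Z_+^{A'}$, let $\operatorname{div}\varphi$ be inflow minus outflow. A path from $u$ to $u'$ has divergence $e_{u'}-e_u$.

**Lemma 5** *There are $\varphi_1,\dots,\varphi_k\in\mathbb Z_+^{A'}$, of total weight at most $168W$, such that $\varphi_i$ uses $a_i$, every vector $b_h=\operatorname{div}(\varphi_1+\dots+\varphi_h)$ belongs to $\mathcal B$, and $b_0=b_k=0$.*

**Proof:** Let $\gamma(I)\ge2$ be the weight of $C_I$, and put $\Gamma=\sum_I\gamma(I)$. Then $k\le\Gamma\le2W$.

*A tree of classes.* If $i\in I$ and $i+1$ is the smallest index of a class $I'$, make $I'$ a child of $I$, and call it the *child at $i$*. This defines a tree rooted at the class of $1$. The cycles of $I$ and $I'$ share the vertex $v_i$.

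Let $D(I)$ be the maximum of $\sum\gamma$ over the downward paths starting at $I$. For each class with children, call one child with largest $D$ *heavy* and the others *light*. The value $D(I')$ is the sum of $\gamma$ along the path from $I'$ through heavy children. For different light children these paths are disjoint, so
$$\sum_{I'\text{ light}}D(I')\le\Gamma. \tag{3}$$
Let $D_i$ be the $D$-value of the child at $i$, or $0$ if there is none.

A *gap* of $I$ is a pair $i<i'$ of consecutive members of $I$. By property 2, a class with an index strictly between $i$ and $i'$ lies entirely between them. Following parents shows that it belongs to the subtree of the child at $i$. Two vertices of a directed cycle are at $\rho$-distance at most its weight. Consequently,
$$\rho(v_i,v_h)\le D_i\qquad\text{for } i\le h<i'. \tag{4}$$

Call the gap *wide* if $D_i\ge\gamma(I)/2$, and *narrow* otherwise. Cut each class into *runs* at its wide gaps. At most one gap of a class has a heavy child, so (3) gives
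$$\sum_I\gamma(I)\cdot(\text{number of runs of }I)\le4\Gamma,\qquad \sum_{\text{narrow gaps }(i,i')}D_i\le\tfrac32\Gamma. \tag{5}$$

*The vectors $\varphi_i$.* Consider a run $i_1<\dots<i_r$ of a class $I$. We assign portals as follows.

- The run gets the *origin* $p_j(v_{i_1-1})$, where $j$ is least with $2^j\ge2\gamma(I)$.
- Each gap $(i,i')$ inside the run gets the *stop* $p_j(v_i)$, where $j\ge0$ is least with $2^j\ge D_i$.

All these scales are at most $J$. A *link* from $u$ to $u'$ is a shortest path from $u$ to $u'$ if $\varepsilon_I=1$, and from $u'$ to $u$ if $\varepsilon_I=-1$.

For $i$ in the run, let $p^-$ be the stop of the preceding gap, or the origin if $i=i_1$. Let $p^+$ be the stop of the following gap, or the origin if $i=i_r$. Define $\varphi_i$ as the sum of the link from $p^-$ to $v_{i-1}$, the arc $a_i$, and the link from $v_i$ to $p^+$. Then
$$\operatorname{div}\varphi_i=\varepsilon_I(e_{p^+}-e_{p^-}).$$

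*Weight.* By property 1 and the triangle inequality, the vectors of a run weigh no more than one traversal of $C_I$ plus one round trip to each of its portals. By (2), this is at most $17\gamma(I)$ plus $8D_i+4$ for each gap inside the run. By (5), the total is at most $68\Gamma+12\Gamma+4k\le168W$.

*Imbalances.* Call a run *open* at $h$ if $i_1\le h<i_r$. It then has a *current gap* $(i,i')$ with $i\le h<i'$, and it contributes $\varepsilon_I(e_{\text{stop}}-e_{\text{origin}})$ to $b_h$. All other runs contribute zero. In particular, $b_0=b_k=0$.

By (4), the current stop belongs to $P_j(v_h)$ for its scale $j$. So does the origin, since $\rho(v_{i_1-1},v_h)\le\gamma(I)+D_i\le2\gamma(I)$.

Finally, take two runs open at $h$, with classes $I,\bar I$ and current gaps starting at $i<\bar\imath$. Then $\bar\imath$ lies strictly inside the first gap, so $\bar I$ belongs to the subtree of the child at $i$. Both gaps are narrow, and therefore
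$$D_i\ge\gamma(\bar I)+D_{\bar\imath}\ge\max\{2,\,3D_{\bar\imath}\},\qquad \gamma(I)>2D_i\ge2\gamma(\bar I).$$
Hence the two stops have different scales, and so do the two origins. Each scale contributes at most two terms, so $b_h\in\mathcal B$. ♦

### 3.3 The dynamic program

We certify service by labeling vertices with nearby vertices of the route. This use of Voronoi regions in a planar graph is in the spirit of Marx and Pilipczuk [21].

For each $s\in V'$, fix a shortest-path tree $F_s$ of $M$ rooted at $s$, with respect to the lengths of $M$. Also fix a triangular face $\tau_o$ of $M$ inside $o$.

A *token* is a triple $\sigma=(u,s,b)$, with $u$ a vertex of $M$, $s\in V'$ and $b\in\mathcal B$, such that $s$ is within distance $r_m$ of $u$ for every customer $m$ located at $u$. We call $s$ its *label*. An *item* $[\sigma,\sigma',\chi]$ consists of tokens $\sigma=(u,s,b)$ and $\sigma'=(u',s',b')$, where $uu'$ is an edge of $M$, and a bit $\chi$. Items are derived by three rules.

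- **Arc rule.** Derive $[\sigma,\sigma',0]$ if $u=s$, $u'=s'$, and $uu'$ is an arc $a\in A'$ in either direction. The weight is that of a lightest $\varphi\in\mathbb Z_+^{A'}$ with $\varphi_a\ge1$ and $\operatorname{div}\varphi=b'-b$. This is a minimum cost flow problem, and the rule applies only if it is feasible.
- **Tree rule.** Derive $[\sigma,\sigma',0]$ at weight zero if $s=s'$, $b=b'$ and $uu'\in F_s$.
- **Triangle rule.** From $[\sigma,\sigma',\chi]$ and $[\sigma',\sigma'',\chi']$, where $u,u',u''$ are the corners of a face $\tau$ of $M$, derive $[\sigma,\sigma'',\chi+\chi'+\mathbf 1_{\tau=\tau_o}]$. Bits are added modulo 2, and the two weights are added.

A *certificate* consists of derivations of two items $[\sigma,\sigma',\chi]$ and $[\sigma',\sigma,1+\chi]$, together with a lightest route in $G'$ through the label of $\sigma$. Its weight is the sum of the three weights.

By Lemma 3 there are polynomially many items. Weights are nonnegative, so some lightest derivation of an item repeats no item along a branch. We can therefore find a lightest certificate by computing lightest derivations of height $1,2,\dots$, up to the number of items. With each item we store the sum of the vectors $\varphi$ in its derivation.

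**Lemma 6** *Every certificate yields a route that guards $o$ and has no greater weight.*

**Proof:** The leaves of the two derivations, read in order, join a cyclic sequence of tokens $\sigma_i=(u_i,s_i,b^{i})$. The divergences of their vectors $\varphi$ telescope to zero. Add these vectors to the route of the certificate, and let $T$ be the component of this circulation that contains the depot. Consecutive labels are equal or are joined by the arc of an arc rule. Thus all labels and all such arcs lie on $T$.

We now calculate with edges and triangles modulo 2. Let $\Lambda$ be the sum of the triangles used in the certificate. In a derivation of an item on the edge $uu'$, the boundaries of the triangles add up to $uu'$ plus the leaf edges, by induction. Adding the two derivations gives
$$\partial\Lambda=\sum_i u_{i-1}u_i=\sum_i\big(Q_{i-1}+u_{i-1}u_i+Q_i\big),$$
where $Q_i$ is the path from $u_i$ to $s_i$ in $F_{s_i}$. The term in parentheses is zero for a tree rule and is the arc itself for an arc rule. Hence $\partial\Lambda$ lies in the support of $T$.

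It follows that all triangles inside $U(T,o)$ have the same coefficient in $\Lambda$. The bits ensure that $\tau_o$ has coefficient 1, so all these triangles occur in the certificate. If $z_m\in U(T,o)$, then $z_m$ is a corner of one of them, and so it occurs in a token $(z_m,s,b)$. The label $s$ lies on $T$ and within distance $r_m$ of $z_m$. Thus $T$ services $m$. ♦

**Lemma 7** *There is a certificate of weight at most $170W$.*

**Proof:** For each vertex $u$ of $M$ in $U$, let $s(u)$ be the nearest vertex of $T^*$ in $M$, breaking ties by a fixed order. Every vertex on the path from $u$ to $s(u)$ in $F_{s(u)}$ has the same nearest vertex. Only the last vertex of this path lies on $T^*$. These paths therefore form trees inside $U$, each attached at a corner $v_i$ of the boundary walk.

Cut $U$ along these trees. The result is a polygon with no vertex of $M$ in its interior. Its boundary is obtained from that of $U$ by inserting, between $a_i$ and $a_{i+1}$, a walk around the trees attached at that corner. Give each occurrence of a vertex $u$ in this part of the boundary the token $(u,v_i,b_i)$, with $b_i$ from Lemma 5.

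These are valid tokens. This is clear if $u=v_i$. Otherwise $u\in U$, so $T^*$ services every customer located at $u$, and $v_i=s(u)$ is a nearest vertex of $T^*$.

Each side of the polygon is derived either by the tree rule or, for the side $a_i$, by the arc rule at weight at most that of $\varphi_i$. The remaining edges of $M$ in $U$ are diagonals that triangulate the polygon. Set one side aside, and combine all the others by the triangle rule along this triangulation. The resulting item and the side set aside have different bits, since $\tau_o$ is used once. Their total weight is at most $168W$. Every label lies on $T^*$, so a route through it weighs at most $2W$. ♦

Lemmas 6 and 7, with the scaling of Section 3.1, prove Theorem 2.

## 4 An approximation algorithm

### 4.1 Solving the relaxation

Every route dominates a route with the same support and entries at most $|A|$: decompose it into at most $|A|$ distinct cycles and keep one copy of each. Let $\mathcal T_o$ be the finite set of routes that guard $o$ and have entries at most $|A|$. By the separation theorem, $x$ satisfies (1) for $o$ exactly when it dominates a convex combination of members of $\mathcal T_o$. Hence
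$$\mathrm{LB}=\min\Big\{c\cdot x:\ x\ge0\text{ a circulation},\ \lambda\ge0,\ \sum_{T\in\mathcal T_o}\lambda^o_T=1,\ \sum_{T\in\mathcal T_o}\lambda^o_T\,T\le x\ \ \forall o\Big\}. \tag{6}$$

The case $\mathrm{OPT}=0$ is recognized and solved by inspecting the strong component of the depot in the subgraph of zero-cost arcs. We assume $\mathrm{OPT}\ge1$.

**Lemma 8** *A feasible solution $(x,\lambda)$ of (6) with $c\cdot x\le680\,\mathrm{OPT}$ can be found in polynomial time.*

**Proof:** We use the ellipsoid method [14] with approximate separation, as in Carr and Vempala [5]. The dual of (6) maximizes $\sum_o\alpha_o$ subject to
$$w^o\ge0,\qquad \sum_o w^o_{ij}\le c_{ij}+\psi_i-\psi_j\quad\forall (i,j)\in A,\qquad \alpha_o\le w^o\cdot T\quad\forall T\in\mathcal T_o .$$
Add the constraint $\sum_o\alpha_o\ge K$ and test feasibility. At each query point, check the explicit constraints first. Then apply Theorem 2 to every pair $(o,w^o)$, reduce the resulting route to a member of $\mathcal T_o$, and check its constraint.

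If no violation is found, then $\alpha_o\le340\,g_o(w^o)$ for all $o$. In that case $(\alpha/340,w,\psi)$ is dual feasible, so $K\le340\,\mathrm{LB}$. For every larger $K$, the method must therefore prove infeasibility using polynomially many routes. By duality, (6) restricted to those routes has value below $K$.

Try $K=1,2,4,\dots$ until infeasibility is proved, and solve the restricted program. At that point $K\le\max\{1,680\,\mathrm{LB}\}$. ♦

From now on, $(x,\lambda)$ is any rational feasible solution of (6).

### 4.2 The initial route

Give the dual edge of each arc $a$ the length $x_a$, and let $\operatorname{dist}$ be the resulting distance between faces of $G$. We use the following consequence of the decomposition of Klein, Plotkin and Rao [19]; see [20] and [13, Theorem 1].

**Theorem 9** *There is a constant $\kappa$ with the following property. Given a planar graph with nonnegative edge lengths and $\Delta>0$, one can construct in expected polynomial time $\kappa$ partitions of its vertices such that any two vertices in a common part are at distance at most $\kappa\Delta$, and every ball of radius $\Delta$ lies in a part of one of the partitions.*

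The boundaries of these parts need not be directed cycles. To obtain directed cycles, we add to the potential of $x$ the distance-to-boundary functions used by Rao [22]. The resulting map has small connected preimages, like the Lipschitz light maps of Cheeger and Kleiner [6].

**Lemma 10** *One can construct in expected polynomial time a nonnegative integer circulation $R_0$, of cost $O(c\cdot x)$ and with the depot in its support, such that:*

- *every arc outside the support has $x_a\le1/6$;*
- *any two faces of $G$ inside the same face of $R_0$ are at distance at most $1/6$.*

**Proof:** Apply Theorem 9 to the dual graph with $\Delta=1/(6\kappa)$. For $i=1,\dots,\kappa$, let $f_i(F)$ be the minimum of $\Delta$ and the distance from the face $F$ to the complement of its part in partition $i$. Put $f_0=0$. Then $|f_i(F)-f_i(F')|\le\operatorname{dist}(F,F')$ for all $F,F'$.

Write $x=\nabla\pi$. We have $0\le\nabla(\pi+f_i)\le2x$. For $\theta\in[0,1)$, define
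$$q_i=\big\lfloor 4(\pi+f_i)/\Delta+\theta\big\rfloor,\qquad R_0=\sum_{i=0}^{\kappa}\nabla q_i .$$
Each $\nabla q_i$ is a nonnegative integer circulation whose average over $\theta$ is at most $8x/\Delta$. There are polynomially many distinct outcomes, and we take the cheapest.

Consider the faces of $G$ inside one face of $R_0$. Every $q_i$ is constant on them. Thus $\pi$ varies on them by less than $\Delta/4$, and each $f_i$ by less than $\Delta/2$. In particular, every unused arc has $x_a<\Delta/4$.

Take one of these faces $F$, and an index $i$ with $f_i(F)=\Delta$. Then $f_i>\Delta/2$ on all of them. Crossing an unused arc from such a face cannot lead out of its part in partition $i$. Hence they all lie in one part, and their distances are at most $\kappa\Delta=1/6$.

Finally, add a cheapest directed cycle through the depot. This preserves both properties. The cycle costs at most $c\cdot x$, since $x$ dominates a convex combination of routes. ♦

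Let $R$ be the component of $R_0$ that contains the depot. It is a route. For each face $\Phi$ of $R$, choose a face $o(\Phi)$ of $G$ inside $\Phi$ and adjacent to an arc of $R$.

**Lemma 11** *Let $p$ be any point of $\Phi$, and draw $T$ from the distribution $\lambda^{o(\Phi)}$. Then $p\in U(T,o(\Phi))$ with probability at least $1/2$.*

**Proof:** Write $o=o(\Phi)$. Take a simple closed curve $\zeta$ in $\Phi$ that follows the boundary of $\Phi$ closely enough to separate $p$ from $R$. We may assume that it meets $G$ only by crossing, near vertices of $R$, the arcs that lie in $\Phi$ and end at those vertices. These arcs are unused by $R_0$, because $R$ is a component of $R_0$. The curve passes through $o$. By Lemma 10, every face of $G$ that it visits is within distance $1/6$ of $o$.

Cut $\zeta$, at points inside faces of $G$, into pieces that each cross at most one arc. Join each cut point to a fixed point $o^*\in o$ by a curve following a shortest dual path. Each piece and its two joining curves form a closed curve $\zeta_j$ through $o^*$. This curve avoids the vertices of $G$ and crosses arcs of total $x$-value at most $1/2$. Modulo 2, the curves $\zeta_j$ add up to $\zeta$.

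Some $\zeta_j$ either contains $p$ or separates $p$ from the depot. Indeed, if none contains $p$, take a curve in general position from $p$ to the depot. It crosses $\zeta$ an odd number of times, and hence crosses some $\zeta_j$ an odd number of times.

Since $\mathbb E[T]\le x$, the route $T$ is disjoint from this $\zeta_j$ with probability at least $1/2$. Suppose it is. If $p\in\zeta_j$, then $\zeta_j$ joins $p$ to $o^*$ and we are done. Otherwise $T$, being connected and containing the depot, misses the component of the complement of $\zeta_j$ that contains $p$. That component together with $\zeta_j$ is a connected set that avoids $T$ and contains both $p$ and $o^*$. ♦

### 4.3 Rounding

A *round* draws, for each face $\Phi$ of $R$, a route $T^\Phi$ from $\lambda^{o(\Phi)}$. Put $U^\Phi=U(T^\Phi,o(\Phi))$. Let $E^\Phi$ be the set of arcs of $\partial U^\Phi$ whose interiors lie in $\Phi$. We need two facts.

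**(F1)** *The boundary $\partial U^\Phi$ is connected and meets $R$.*

It is connected because it is a closed walk. The connected set $R$ meets the closure of $U^\Phi$, since it is adjacent to $o(\Phi)$. It is not contained in $U^\Phi$, since the depot lies on $T^\Phi$. So it meets $\partial U^\Phi$.

**(F2)** *If $R$ does not service $m$, then $Z_m$ lies in one face $\Phi$ of $R$. If also $z_m\in U^\Phi$, then $Z_m$ meets $\partial U^\Phi$, and hence meets an arc of $E^\Phi$.*

Indeed, $Z_m$ is connected and avoids $R$. If $z_m\in U^\Phi$, then $Z_m$ meets $T^\Phi$ because $T^\Phi$ guards $o(\Phi)$. Thus $Z_m$ has points both inside and outside $U^\Phi$.

**Lemma 12** *From one round we can construct a route that contains $R$ and all the sets $E^\Phi$, and has expected cost $O(c\cdot x)$.*

**Proof:** Let $q^\Phi$ be the potential of $T^\Phi$ that vanishes on $o(\Phi)$. For each face $F$ of $G$ inside $\Phi$, put
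$$q(F)=\max\{-1,\min\{1,q^\Phi(F)\}\}.$$
For an arc $a$ inside $\Phi$ we have $0\le(\nabla q)_a\le T^\Phi_a$. If $a\in E^\Phi$, then $(\nabla q)_a\ge1$, because $q^\Phi$ is zero on one side of $a$ and nonzero on the other. On arcs of $R$ we have $|(\nabla q)_a|\le2$.

Thus $3R+\nabla q$ is a nonnegative integer circulation that uses every arc of $R$ and of each $E^\Phi$. By (F1), each arc of $E^\Phi$ is joined to $R$ through arcs of $E^\Phi$: follow $\partial U^\Phi$ until it first meets $R$. The component of the depot is therefore the required route. Every arc outside $R$ lies in just one face $\Phi$, so the expected cost is at most $5\,c\cdot R+c\cdot x$. ♦

**Proof of Theorem 1:** Compute $(x,\lambda)$ by Lemma 8 and construct $R$. By Lemma 11 and (F2), the route of Lemma 12 services any given customer with probability at least $1/2$. Adding the routes of $t$ independent rounds proves (a).

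For (b), perform independent rounds, and write $U^\Phi_i$ and $E^\Phi_i$ for the sets of round $i$. Stop when every customer not serviced by $R$ has had $z_m\in U_i^\Phi$ in some round, where $\Phi$ is the face containing $z_m$. More than $i$ rounds are needed with probability at most $L2^{-i}$, so the expected number of rounds is $O(\log(2+L))$.

If $L\le\beta$, add the routes of Lemma 12 for all rounds. By Wald's identity, the expected cost is $O(\log\mu)\,c\cdot x$.

If $\beta<L$, do this only for the first $t=\lceil\log_2(1+\beta)\rceil$ rounds. In a later round $i$, call an arc of $E_i^\Phi$ *exposed* if its interior lies in none of $U^\Phi_1,\dots,U^\Phi_{i-1}$. Add each exposed arc together with a cheapest path from its head back to its tail. By Lemma 11 and independence, arc $a$ is exposed in round $i$ with probability at most $2^{-(i-1)}x_a$. The later rounds therefore have total expected cost at most
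$$\sum_{i>t}(1+\beta)\,2^{-(i-1)}\,c\cdot x\ \le\ 2\,c\cdot x .$$
Let $\widehat T$ be the component of the depot in the resulting circulation, including $R$. It remains to show that $\widehat T$ services all customers. Fix $\Phi$ and omit it from the notation.

We claim that every point $p\in\Phi\cap\partial U_i$ outside $U_1\cup\dots\cup U_{i-1}$ lies on $\widehat T$. For $i\le t$ this is Lemma 12. For $i>t$ we use induction. By (F1), we can follow $\partial U_i$ from $p$ towards $R$. Stop on reaching $R$, or just before the first arc that is not exposed. All arcs passed so far have been added, so in the first case we are done.

In the second case we stop at a vertex $v\in\Phi$. Either $v=p$ or $v$ is an end of an exposed arc. In both situations $v$ lies outside the open set $U_1\cup\dots\cup U_{i-1}$. The interior of the next arc lies in some $U_h$ with $h<i$, so $v\in\partial U_h$. By induction $v$ lies on $\widehat T$, and hence so does $p$. This proves the claim.

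Now let $m$ be a customer with $Z_m\subset\Phi$. By (F2) and the stopping rule, there is a first round $i$ in which $Z_m$ meets $\partial U_i$. For $h<i$, (F2) gives $z_m\notin U_h$. As $Z_m$ is connected and avoids $\partial U_h$, it avoids $U_h$. The claim therefore applies to a point of $Z_m\cap\partial U_i$, and $\widehat T$ services $m$. This proves (b).

The same rounding applied to an optimal solution of (6) gives $\mathrm{OPT}\le O(\log\mu)\,\mathrm{LB}$. ♦

## 5 Lower bounds

### 5.1 The integrality gap

The first formulation of Ávila et al. [1] has traversal variables $x_a$ and service variables $y_a$. Besides flow conservation, it requires $x_a\ge y_a$, $0\le y_a\le1$, $y(H_m)\ge1$, and connectivity inequalities. They strengthen it with further connectivity, parity, K-C and dominance inequalities, numbered (11), (12), (14) and (15) there. The following example satisfies all of these as well as (1). Its nested intervals resemble those used by Chuzhoy and Naor [8] for machine minimization.

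**Theorem 13** *For every $h\ge2$ there is a disk instance with disjoint disks of equal radius, $L<h^h$ and $\beta\le2h^h$, and a point $(x,y)$ satisfying (1) and all the constraints just listed, such that $\mathrm{OPT}\ge\frac h4\,c\cdot x$. Hence the gap of the combined relaxation can be $\Omega(\log\mu/\log\log\mu)$.*

**Proof:** Let $N=h^h$. Take a directed path $u_0,\dots,u_N$ with arcs of cost 1, and a *return arc* $(u_N,u_0)$ of cost $N$. The depot is $u_0$.

Divide $[0,N]$ recursively into $h$ equal intervals, down to unit intervals. This gives an $h$-ary tree of height $h$. For every node $\nu=[l,r]$ other than the root, add a *bypass* $a_\nu=(u_l,u_r)$ of cost $r-l$. For every internal node $\nu$, create a customer whose set $H_\nu$ consists of the bypasses of its $h$ children. Then $h^{h-1}\le L<N\le\beta\le2N$.

*Drawing.* Put the path on a horizontal line, the return arc below it, and the customer of the root above it. Given $z_\nu$, draw the bypass of each child as the two upper sides of a triangle with the child's interval as base and apex $z_\nu$. Put the customer of that child, if it has one, in the interior of this triangle. Now $z_\nu$ lies on exactly the arcs of $H_\nu$, so sufficiently small equal disks are disjoint and define the right sets. Finally, spread the apexes of siblings slightly apart horizontally, in the order of their bases. This removes all overlaps without changing which arcs meet each disk.

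*Integer solutions.* A route that uses the return arc $k$ times costs $2Nk$ and passes over each unit interval $k$ times from left to right. A solution must use the bypass of some child of the root, then the bypass of some child of that child, and so on down to a leaf. These $h$ bypasses span a common unit interval. Therefore $\mathrm{OPT}\ge2Nh$.

*The fractional point.* Put $x_a=2$ on the path and $x_a=4$ on the return arc. On every bypass put $x_a=2/h$ and $y_a=1/h$. The forward flow over each unit interval is 4, so $x$ is a circulation of cost $8N$.

*The constraints of* [1]. We have $y(H_\nu)=1$ for every customer. Every proper nonempty vertex set has outflow at least 2, and the connectivity inequalities ask for at most 1. The dominance inequalities have the form $y_a+y_{a'}\le1$ and clearly hold.

The parity and K-C inequalities involve an arc set $E$ and an expression
$$\Sigma(E)=\sum_{a\in F}(2y_a-1)+\sum_{i=1}^{q}\big(1-2y(H_{n_i}\setminus E)\big),$$
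where $F$ and the sets $H_{n_i}\cap E$ are disjoint subsets of $E$. Here $1-2y(H_{n_i}\setminus E)=2y(H_{n_i}\cap E)-1$ and $x_a=2y_a$ on bypasses. Thus $\Sigma(E)\le x(E)-|F|-q$.

A parity inequality reads $x(E)\ge\Sigma(E)+1$, with $E$ a cut and $q\ge1$, so it holds. In a K-C inequality, $E$ consists of the arcs between the first and last parts of a vertex partition $M_0,\dots,M_K$. Its right side is $(K-2)\Sigma(E)$ plus $K-1$ terms, each at most 2. Its left side is at least $(K-2)x(E)$ plus the outflows of $M_1,\dots,M_{K-1}$. So it holds as well.

*The guard inequalities.* The face between the path and the return arc contains no customer and is guarded by the cycle that bounds it. Any other face $o$ lies under the bypasses of a chain of nodes, possibly empty. Call these nodes *forbidden*.

Build a random path from $u_0$ to $u_N$ recursively, starting at the root. At an internal node, choose a non-forbidden child uniformly, use its bypass, and recurse into all the other children. At a leaf reached by the recursion, use the path arc. Close the path with the return arc.

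The result is a simple cycle with $o$ outside it. The customer of every node reached by the recursion is serviced. Every other customer lies under a chosen bypass, and so lies inside the cycle. Hence the cycle guards $o$. Each bypass is used with probability at most $1/(h-1)\le2/h$, so $x$ dominates the expectation of this route and satisfies (1). ♦

### 5.2 Hardness

**Theorem 14** *Unless $P=NP$, no deterministic polynomial-time algorithm achieves a ratio below 2 on disk instances with disjoint disks of equal radius.*

**Proof:** De Berg and Khosravi [4] proved that 3-SAT remains $NP$-complete under the following restrictions. Every clause is entirely positive or entirely negative. The input includes a crossing-free rectilinear drawing with the variables on a line, the positive clauses above it and the negative clauses below it.

Represent the $i$th variable on the line by an upper and a lower arc from $u_{i-1}$ to $u_i$, both of cost zero. Add a return arc of cost 1 around the drawing, from the last vertex to the depot $u_0$. Place a small disk at each clause. Along every connection from a variable to a clause, extend the variable's arc on that side by a thin finger that ends in the clause's disk.

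A route of cost 1 chooses one arc for each variable. It services all customers exactly when the corresponding assignment satisfies the formula. If the formula is unsatisfiable, every solution costs at least 2. ♦

## 6 Conclusions

For planar directed networks with disk ranges, we have shown that any fixed fraction of the customers can be serviced, in expectation, at a constant multiple of the optimal cost. All of them can be serviced within an expected factor $O(\log\mu)$. Under the complexity assumption of [17], neither guarantee is possible for arbitrary sets $H_m$. The worst-case gap of the guard relaxation on these networks lies between $\Omega(\log\mu/\log\log\mu)$ and $O(\log\mu)$.

Whether a constant ratio is possible for servicing all customers, with no bound on $\beta$, remains open. By Theorem 13, it cannot be proved against a lower bound given only by the guard inequalities and those of [1]. The running time of our algorithm is a polynomial of high degree, and we have not implemented it. Heuristic separation of the guard inequalities would be the natural way to try them in a branch-and-cut code.
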